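# Elementary Proofs for "A Theory of Experimenters: Robustness, Randomization, and Balance"

Claude

*Autonomous unpublished manuscript*

## A. The Experimenter's Problem

In this note, we give an elementary proof of the rerandomization bound of Banerjee, Chassang, Montero and Snowberg (2020, henceforth BCMS): choosing among $K$ random assignments of $N$ participants costs at most $2\sqrt{(\ln K)/N}$ relative to first-best. This is their Proposition 4. We do the same for their other two main results, Propositions 1 and 2, which determine when an experimenter should randomize. We keep their numbering, and take their hypotheses in the form used in their Online Appendix C. The proofs rely on no lemma of BCMS and cite no exponential tail bound.

*States and strategies.*—The number of participants $N$ is even. A state is a vector $p=(p_i^\tau)\in P\equiv[0,1]^{2N}$. Given $p$, the outcome $y_i^\tau\in\{0,1\}$ of participant $i$ under treatment $\tau\in\{0,1\}$ has mean $p_i^\tau$, and outcomes are independent across participants. Policy $a\in\{0,1\}$ pays $p^a\equiv\frac1N\sum_i p_i^a$, and the treatment effect is $\Delta\equiv p^1-p^0$.[^1]

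An assignment $e=(\tau_i)\in\{0,1\}^N$ reveals data $y=(y_i^{\tau_i})$, whose distribution depends only on $p_e\equiv(p_i^{\tau_i})$. A strategy $\sigma$ consists of an experiment, which is a lottery over assignments, and a possibly random rule for choosing a policy given $(e,y)$. Let $U_\sigma(p)\in[0,1]$ be its expected payoff in state $p$. Its loss is

$$L_\sigma(p)\equiv\max_a p^a-U_\sigma(p)=|\Delta|\times\operatorname{Prob}(\text{mistake}),$$

where a *mistake* is the choice of a strictly worse policy.

*Preferences.*—Given a prior $h_0$ on $P$, a nonempty set of priors $H$, and a weight $\lambda\in[0,1]$, the experimenter maximizes

$$V(\sigma)\equiv\lambda\,\mathbb E_{h_0}[U_\sigma]+(1-\lambda)\inf_{h\in H}\mathbb E_h[U_\sigma].\tag{DP}$$

The first-best value $V^*$ is obtained by replacing $U_\sigma$ with $\max_a p^a$. If $L_\sigma(p)\le c$ in every state, then the expected loss is at most $c$ under every prior, and $V(\sigma)\ge V^*-c$. We therefore bound losses state by state.

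## B. Randomization and Rerandomization

*Near-Bayesian experimenters.*—Call a strategy *Bayes optimal* if it solves (DP) for $\lambda=1$. *All data points are valuable* under $h_0$ if, for each Bayes optimal assignment, discarding any one outcome strictly lowers the attainable expected payoff. Priors carry the statistical (total variation) distance.

**PROPOSITION 1:** *(i) Under every prior, some deterministic experiment is Bayes optimal.*

*(ii) Among priors under which all data points are valuable, the following holds for an open and dense set of priors $h_0$. There are an assignment $e^*$ and a threshold $\underline\lambda<1$ such that, for all $\lambda>\underline\lambda$, the only optimal experiment is to run $e^*$ with probability one.*

Point (i) is well known (see Kasy, 2016). BCMS prove point (ii) by induction on the number of optimal assignments. Each step fixes the optimal policy rules on nested neighborhoods, garbles one coordinate of the state, and examines the zeros of a polynomial in the garbling parameter. We replace this construction with one observation: a tie at a generic prior must be a tie in every state, and two assignments can tie in every state only if data go unused.

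*Large samples.*—A *standard trial* treats a uniformly drawn half of the participants. It then follows the empirical success rule, choosing the policy whose group has the higher average outcome, with ties broken arbitrarily. To compare it with deterministic experiments, BCMS limit extrapolation to unobserved treatments.

**ASSUMPTION 1:** *There is $\xi>0$, independent of $N$, such that every assignment $e$ satisfies*

$$\inf_{h\in H}\mathbb E_h\Big[\max_a\mathbb E_h[p^a\mid p_e]\Big]\le\inf_{h\in H}\mathbb E_h\Big[\max_a p^a\Big]-\xi.$$

**PROPOSITION 2:** *(i) In every state, the loss of a standard trial is at most $1/\sqrt{2N}$.*

*(ii) Under Assumption 1, every strategy with a deterministic experiment has $V(\sigma)\le V^*-(1-\lambda)\xi$. Hence, if $\lambda<1$ and $N>1/(2(1-\lambda)^2\xi^2)$, every optimal experiment is random.*

BCMS state point (i) with the weaker bound $1/\sqrt N$. Like Manski (2004), they apply an inequality of Hoeffding (1963) to the empirical success rule. A routine variance bound turns out to be enough. Our argument for point (ii) is theirs.

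*Rerandomization.*—A *$K$-rerandomized trial* draws $K$ assignments, each as in a standard trial, selects one of them by any procedure, and follows the empirical success rule.

**PROPOSITION 4:** *For $K\ge2$, in every state, the loss of a $K$-rerandomized trial is at most*

$$2\sqrt{\frac{\ln K}{N}}.$$

BCMS pair the participants, apply Hoeffding's inequality, and take a union bound over the draws. They then maximize the resulting loss separately over small and large effects. We keep their pairing and their union bound. Hoeffding's inequality is replaced by the identity $(1-\Delta)(1+\Delta)=1-\Delta^2$ and the inequality of arithmetic and geometric means. The two maximizations are replaced by one use of $\ln z\le z-1$.

The other routes we know require more machinery. The sub-Gaussian maximal inequality (Boucheron, Lugosi and Massart, 2013) needs Hoeffding's lemma and an optimized exponential moment. Applied directly to the $K$ estimation errors and zero, it gives $\ln(K+1)$ in place of $\ln K$. Recent tail bounds for complete randomization use Hoeffding's lemma on small groups (Sandoval et al., 2026), or obtain sharper constants from inequalities for sampling without replacement (Freidling, 2026).

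The ingredients of our argument are classical. The product $W$ below is the wealth of a proportional gambler (Kelly, 1956), and Waudby-Smith and Ramdas (2024) use such products to bound deviations of means. Cancelling its factors in pairs follows the textbook analysis of majority voting (Sipser, 2013). The resulting inequality (2) is a special case of Hoeffding (1963, Theorem 1), whose proof also compares arithmetic and geometric means.

## C. Proofs

**Proof of Proposition 1:** A *plan* is an assignment $e$ together with a map $\alpha:\{0,1\}^N\to\{0,1\}$ from data to policies. There are finitely many plans. Every strategy is a lottery over plans, since all its random choices can be drawn in advance. Some plan is therefore Bayes optimal, which is point (i).

All data points are valuable exactly when the best plan strictly beats every plan that ignores some outcome. This is an open condition on the prior. For point (ii), it thus suffices to find a set $G$, open and dense among all priors, on which this condition implies the conclusion.

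*Step 1: generic ties.* Let $G$ be the set of priors $h$ such that $\mathbb E_h[U_\sigma]\ne\mathbb E_h[U_{\sigma'}]$ whenever plans $\sigma,\sigma'$ have different payoff functions. For one such pair, this requirement is open. It is also dense: a tie is broken by mixing $h$ with an arbitrarily small atom at a state where $U_\sigma\ne U_{\sigma'}$. There are finitely many pairs, so $G$ is open and dense.

*Step 2: uniqueness.* Suppose all data points are valuable under $h_0\in G$. Let $\sigma=(e,\alpha)$ and $\sigma'=(e',\alpha')$ be Bayes optimal plans, so that $U_\sigma=U_{\sigma'}$. Write

$$U_\sigma(p)=p^0+\Delta\,A_\sigma(p),$$

where $A_\sigma(p)$, the probability of choosing policy 1, is a continuous function of $p_e$. Then $A_\sigma=A_{\sigma'}$ wherever $\Delta\neq0$, and by continuity everywhere.

If $\tau_i\ne\tau_i'$ for some $i$, then $A_{\sigma'}$ does not depend on $p_i^{\tau_i}$, so neither does $A_\sigma$. But $A_\sigma(p)=\alpha(y)$ whenever $p_e=y\in\{0,1\}^N$. Hence $\alpha$ ignores outcome $i$, a contradiction. It follows that $e=e'$, and the same identity gives $\alpha=\alpha'$.

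The unique Bayes optimal plan $\sigma$ beats all other plans under $h_0$ by at least some $\eta>0$. Putting total probability $m>0$ on other plans loses at least $m\eta$ under $h_0$, and gains at most $m$ in any state. It changes $V$ by at most $m(1-\lambda-\lambda\eta)$, which is negative for $\lambda>\underline\lambda\equiv1/(1+\eta)$. ■

*Pairs.*—For the next two proofs, fix $p$. As in BCMS, generate a standard trial by drawing a uniform pairing $Q$ of the participants, and tossing a fair coin in each pair to decide who is treated. By symmetry, the treated half is uniform. Let $D_j\in\{-1,0,1\}$ be the treated outcome minus the control outcome in pair $j$. Given $Q$, these $N/2$ variables are independent. The difference in group averages is $\hat\Delta\equiv\frac2N\sum_jD_j$. Since each participant is treated with probability $1/2$ given $Q$,

$$\frac2N\sum_j\mathbb E[D_j\mid Q]=\Delta.\tag{1}$$

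**Proof of Proposition 2:** Given $Q$, the estimate $\hat\Delta$ has mean $\Delta$ and variance at most $2/N$. A mistake requires $\Delta\hat\Delta\le0$. The realized loss is therefore at most the positive part of $\Delta-\hat\Delta$ if $\Delta\ge0$, and at most its negative part if $\Delta<0$. The two parts have the same mean, so

$$L_\sigma(p)\le\tfrac12\,\mathbb E|\hat\Delta-\Delta|\le\tfrac12\sqrt{2/N}=1/\sqrt{2N}.$$

For point (ii), let $\sigma$ use a fixed assignment $e$. Under any prior $h$, the chosen policy is independent of $p$ given $p_e$. Hence $\mathbb E_h[U_\sigma]\le\mathbb E_h[\max_a\mathbb E_h[p^a\mid p_e]]$. By Assumption 1, the second term of (DP) falls short of its first-best value by at least $(1-\lambda)\xi$. The first term cannot exceed its first-best value. The last claim follows by comparison with point (i). ■

**Proof of Proposition 4:** Mistakes have probability zero when $|\Delta|\in\{0,1\}$, so let $0<|\Delta|<1$. For one standard trial, consider the positive variable

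$$W\equiv\prod_{j=1}^{N/2}(1-\Delta D_j).$$

Given $Q$, the factors are independent, and by (1) their means average to $1-\Delta^2$. The inequality of arithmetic and geometric means gives $\mathbb E[W]\le(1-\Delta^2)^{N/2}$.

If the trial makes a mistake, then $\Delta\sum_jD_j\le0$, so each factor equal to $1-|\Delta|$ can be matched with its own factor equal to $1+|\Delta|$. There are at most $N/4$ matches, each with product $1-\Delta^2$, and every unmatched factor is at least 1. A mistake therefore forces $W\ge(1-\Delta^2)^{N/4}$. By Markov's inequality,

$$\operatorname{Prob}(\text{a standard trial makes a mistake})\le(1-\Delta^2)^{N/4}.\tag{2}$$

Let $q$ be the probability that the rerandomized trial makes a mistake, so that its loss is $q|\Delta|$. We may assume $q>0$. A mistake requires $\Delta\hat\Delta\le0$ for one of the $K$ draws, which is the event just bounded. Thus $q\le K(1-\Delta^2)^{N/4}\le K\exp(-N\Delta^2/4)$, that is, $N\Delta^2/4\le\ln(K/q)$. Multiplying by $q^2$,

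$$\frac N4(q\Delta)^2\;\le\; q^2\ln K+\frac{q^2}{2}\ln\frac1{q^2}\;\le\; q^2\ln K+\frac{1-q^2}{2}\;\le\;\ln K,$$

where the last two steps use $\ln z\le z-1$ and $\ln K\ge\ln2>1/2$. ■

## D. Extensions

*Constrained randomization.*—The last paragraph of the proof uses only that $q$ is at most $K$ times the bound in (2), for some real $K\ge2$. Suppose the assignment is drawn uniformly from a fixed set containing a fraction $\pi>0$ of the assignments that treat half the sample. This multiplies the probability of any event by at most $1/\pi$. The loss of the empirical success rule is therefore at most

$$2\sqrt{\frac{\ln\max\{2,1/\pi\}}{N}}.$$

This covers the setting of BCMS's Proposition 5 directly, without the additive term $(1-\pi)^K$ that arises from approximating the design by rerandomization.

*Bounded outcomes.*—Both loss bounds hold for outcomes anywhere in $[0,1]$. Only the matching of factors used binary outcomes. In its place, concavity gives, for $d\in[-1,1]$,

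$$\ln(1-\Delta d)\ge\frac12\ln(1-\Delta^2)-\frac d2\ln\frac{1+\Delta}{1-\Delta}.$$

The last logarithm has the sign of $\Delta$. Summing over $d=D_j$ shows again that $\Delta\sum_jD_j\le0$ forces $W\ge(1-\Delta^2)^{N/4}$.

## REFERENCES

**Banerjee, Abhijit V., Sylvain Chassang, Sergio Montero, and Erik Snowberg.** 2020. "A Theory of Experimenters: Robustness, Randomization, and Balance." *American Economic Review*, 110(4): 1206–1230, and Online Appendix.

**Boucheron, Stéphane, Gábor Lugosi, and Pascal Massart.** 2013. *Concentration Inequalities: A Nonasymptotic Theory of Independence.* Oxford: Oxford University Press.

**Freidling, Tobias.** 2026. "Randomization Inference with Concentration Inequalities." arXiv:2609.18586.

**Hoeffding, Wassily.** 1963. "Probability Inequalities for Sums of Bounded Random Variables." *Journal of the American Statistical Association*, 58(301): 13–30.

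**Kasy, Maximilian.** 2016. "Why Experimenters Might Not Always Want to Randomize, and What They Could Do Instead." *Political Analysis*, 24(3): 324–338.

**Kelly, John L., Jr.** 1956. "A New Interpretation of Information Rate." *Bell System Technical Journal*, 35(4): 917–926.

**Manski, Charles F.** 2004. "Statistical Treatment Rules for Heterogeneous Populations." *Econometrica*, 72(4): 1221–1246.

**Sandoval, Ricardo J., Sivaraman Balakrishnan, Avi Feller, Michael I. Jordan, and Ian Waudby-Smith.** 2026. "On Nonasymptotic Confidence Intervals for Treatment Effects in Randomized Experiments." arXiv:2601.11744.

**Sipser, Michael.** 2013. *Introduction to the Theory of Computation.* 3rd ed. Boston: Cengage Learning.

**Waudby-Smith, Ian, and Aaditya Ramdas.** 2024. "Estimating Means of Bounded Random Variables by Betting." *Journal of the Royal Statistical Society, Series B*, 86(1): 1–27.

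[^1]: As in the proofs of BCMS, the participants are representative of the population and have distinct covariates $x_i$, so we write $p_i^\tau$ for their $p_{x_i}^\tau$. Distinctness matters only for Proposition 1(ii). The loss bounds hold in every state, including those in which participants share success probabilities.
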